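# A sharp threshold for convergence of penalty-barrier trajectories to infeasible points under random polynomial constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A penalty-barrier trajectory of a feasible nonconvex problem may converge to an infeasible point while its multipliers diverge. Sporre and Forsgren asked how frequent this is. We study the question in a standard random model, where the constraints are $m$ independent centered Gaussian (Kostlan) forms of fixed degree $d$ on the $n$-dimensional sphere, the objective is arbitrary, and $n\to\infty$. For inequality constraints with $d\ge5$ and $m\le n$, there is a sharp threshold at
$$m=n-\sqrt{\frac{2\ln(d/4)}{\ln 3}\,n}.$$
Below it, with high probability, every trajectory has only feasible limit points and bounded multipliers. Above it, with high probability, the problem is still feasible, but exponentially many trajectories converge to infeasible points. We determine their number on the exponential scale. The result extends, with a modified constant, to any mixture of equalities and inequalities. The bound that excludes infeasible limits holds for every $d\ge2$. For quadratic inequalities it excludes them up to $m=1.1n$.

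**Key words.** Nonlinear programming, interior method, penalty-barrier trajectory, infeasibility, random polynomial, sharp threshold.

**AMS subject classifications.** 90C26, 90C30, 90C51, 60G60, 60B20.

## 1. Introduction

This paper concerns problems of the form
$$(P)\qquad\begin{array}{ll}\underset{x\in\mathbb S}{\text{minimize}}&f(x)\\ \text{subject to}&c_i(x)\ge0,\quad i\in\mathcal I,\\ &c_i(x)=0,\quad i\in\mathcal E,\end{array}$$
where $\mathbb S$ is the unit sphere in $\mathbb R^{n+1}$ and $f$ is twice continuously differentiable. There are $m$ constraints, of which $m_{\mathcal I}$ are inequalities.

Wächter and Biegler [WB00] showed that line-search interior methods can stall at an infeasible point of a feasible problem. Sporre and Forsgren [SF02] related such failures to divergence of the multipliers. They also observed that penalizing the equalities of the slack variable reformulation removes the failure for some data, while for other data a penalty-barrier trajectory itself ends at an infeasible point. They left open how often this happens in practice.

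A mathematical answer requires a distribution of problems. We use the Kostlan–Shub–Smale model [SS93],
$$c_i(x)=\sum_{|\alpha|=d}\binom d\alpha^{1/2}g_{i\alpha}x^\alpha,\tag{1.1}$$
where the $g_{i\alpha}$ are independent standard normal variables. Thus $\mathbb E\,c_i(x)c_i(x')=(x^Tx')^d$, and the model is invariant under rotations. The objective is arbitrary and may depend on the constraints.

Fix $d\ge2$, and let $n\to\infty$ with
$$1\le m\le n,\qquad m_{\mathcal I}/n\to\gamma,\qquad (n-m)/\sqrt n\to\beta\in[0,\infty].\tag{1.2}$$
The relevant quantity turns out to be
$$\Phi=\tfrac12\ln d-\gamma\ln2-\tfrac{\ln3}{4}\beta^2.\tag{1.3}$$
Our main result, Theorem 4.1, states that the following hold with probability tending to one.

- If $\Phi<0$, no penalty-barrier trajectory has an infeasible limit point, whatever the objective.
- If $\Phi>0$ and $d\ge5$, the problem is feasible, and yet $e^{n\Phi+o(n)}$ infeasible points are limits of trajectories of strict local minimizers.

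For problems with inequalities only, $\Phi>0$ forces $d\ge5$, so the degree condition is then no restriction.

Each term in (1.3) has a meaning. There are about $d^{n/2}$ candidate points at which the constraints nearly vanish and their gradients are dependent. The dependence is the direction in which the multipliers diverge, and each inequality multiplier has the correct sign with probability $1/2$. Finally, the constraint curvature, weighted by these multipliers, must be definite on a null space of dimension $n-m+1$.

Section 2 describes the trajectories, earlier work and the tools that we need. Section 3 identifies the infeasible limit points and computes their expected number. Section 4 shows that they exist with high probability and proves the main theorem. Section 5 specializes the results to inequalities and to equations.

### 1.1. Notation

Gradients and Hessians are taken on $\mathbb S$, in orthonormal tangent coordinates, unless they are called Euclidean. The Jacobian of $c$ is $J$. For an index set $A$, the corresponding parts are $c_A$ and $J_A$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. The restriction of a quadratic form $G$ to a subspace $K$ is $G_K$.

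A *Gaussian matrix* has independent standard normal entries. A *GOE matrix* $G$ is symmetric with density proportional to $\exp(-\operatorname{tr}G^2/4)$, so that $G/\sqrt2$ is a standard normal vector in the Frobenius norm. We write $P_\ell$ for the probability that a GOE matrix of order $\ell$ is positive definite, and set $\theta=(\ln3)/4$. The letter $C$ denotes constants independent of $n$.

## 2. Background

### 2.1. Class of trajectories considered

As in [SF02, Section 5], the inequalities are given slack variables, and the penalty-barrier function of Fiacco and McCormick [FM68] is applied:
$$\Psi_\mu(x,s)=f(x)-\mu\sum_{i\in\mathcal I}\ln s_i+\frac1{2\mu}\left(\|c_{\mathcal E}(x)\|^2+\|c_{\mathcal I}(x)-s\|^2\right),\qquad x\in\mathbb S,\ s>0.$$
A *second-order point* of $\Psi_\mu$ has zero gradient and positive semidefinite Hessian. Its multipliers are $\lambda_i=-c_i(x)/\mu$ for $i\in\mathcal E$ and $\lambda_i=\mu/s_i$ for $i\in\mathcal I$. They satisfy $\nabla f=J^T\lambda$. A *trajectory* is a continuous curve of local minimizers of $\Psi_\mu$, defined for all small $\mu>0$. Our positive results cover arbitrary sequences of second-order points, so they allow jumps between trajectories.

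Define the violation $r(x)$ by $r_i=c_i$ for $i\in\mathcal E$ and $r_i=\min\{c_i,0\}$ for $i\in\mathcal I$. Let $v=\frac12\|r\|^2$.

**Definition 2.1.** *A* trap *is a point $x\in\mathbb S$ such that $v(x)>0$, $c_i(x)\neq0$ for all $i\in\mathcal I$, $\nabla v(x)=0$ and $\nabla^2v(x)\succeq0$. The number of traps is denoted by $N$.*

Lemma 3.1 will show that, almost surely, the traps are exactly the infeasible limits of trajectories.

### 2.2. Related work

The results of [WB00, SF02] give examples of failure and describe the iterates when it occurs. Hinder and Ye [HY18] construct an interior method that can return a certificate of local infeasibility, and Haeser, Hinder and Ye [HHY21] give conditions for bounded multipliers at feasible limits. These results do not determine when a feasible problem has infeasible local minimizers of the violation.

The closest work on the random model is by Montanari and Subag [MS23, MS24], who consider equations. For bounded degrees, they find a solution in polynomial time, with high probability, when $n-m$ is at least a constant times $\sqrt{n\ln n}$. They exploit negative curvature on the null space of the Jacobian, and that mechanism also underlies our upper bound. We show that it rules out all traps already at the scale $\sqrt n$, find the exact constant for $d\ge5$, and include inequalities. We make no claim about running time.

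Counting stationary points by the Kac–Rice formula and random matrices follows Fyodorov [Fyo04] and Auffinger, Ben Arous and Černý [ABC13]. A second moment organized by the inner product of two points was used by Subag [Sub17] for a single Gaussian form. The idea that obstruction requires about as many active constraints as variables is familiar from the physics of jamming; see Franz and Parisi [FP16].

### 2.3. Results from probability

We use the following known results.

**(R1)** *Kac–Rice formula* [AW09, Chapter 6]. Let $F$ be a smooth Gaussian field between spaces of equal dimension, such that each $F(w)$ has a nondegenerate distribution. Let $\pi(w)$ be its density at zero. Almost surely all zeros of $F$ are nondegenerate, and
$$\mathbb E\sum_{F(w)=0}g=\int\pi(w)\,\mathbb E\big[\,g\,|\det DF(w)|\ \big|\ F(w)=0\big]\,dw.$$
Here $g\ge0$ may depend on $w$ and on finitely many derivatives of the underlying polynomials at $w$. Both sides define measures, so the formula extends from continuous to Borel $g$.

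**(R2)** $\ln P_\ell=-\theta\ell^2+o(\ell^2)$. The constant was found by Dean and Majumdar [DM06], and the underlying large deviation principle is due to Ben Arous and Guionnet [BG97].

**(R3)** *Hypercontractivity* [Nel73]. If $X,X'$ are jointly Gaussian standard normal vectors whose cross-covariance has norm at most $\varrho$, then
$$\mathbb P(X\in U,\ X'\in U')\le\big(\mathbb P(X\in U)\,\mathbb P(X'\in U')\big)^{1/(1+\varrho)}.$$

**(R4)** With probability tending to one, an $n\times n$ Gaussian matrix has all singular values in $[1/n,3\sqrt n]$, and a $j\times\ell$ Gaussian matrix with $\ell=o(j)$ has all singular values above $\frac34\sqrt j$ [Ede88, DS01]. For $j\le n/2$, the $j$ smallest singular values of the square matrix are at most $Cj/\sqrt n$, except with probability $Ce^{-j^2/C}$ [Sza91]. A GOE matrix of order $n$ satisfies $\mathbb P(\|G\|>L\sqrt n)\le2e^{-L^2n/8}$ for $L\ge8$ [DS01].

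**(R5)** *Concentration* [DS01, AGZ10]. A standard normal vector is farther than $\tau$ from a set of probability at least $1/2$ with probability at most $e^{-\tau^2/2}$. If $O$ is uniform on $SO(n)$, $n\ge3$, and $g$ is $L$-Lipschitz in the Frobenius norm, then $\mathbb Ee^{g(O)-\mathbb Eg(O)}\le e^{CL^2/n}$.

**(R6)** For fixed $d\ge3$, $n$ independent forms (1.1) have a common zero on $\mathbb S$ with probability tending to one. Indeed, the number of projective zeros divided by $d^{n/2}$ tends to one in probability [Wsc05].

## 3. General analysis

### 3.1. Traps and divergence of multipliers

Let $A\supseteq\mathcal E$ be an index set with $k\ge1$ elements. For $x\in\mathbb S$ and $z\in\mathbb R^k\setminus\{0\}$, put
$$\rho=\|z\|,\qquad y=z/\rho,\qquad B=J_A(x)/\sqrt d.$$
Let $G$ be the Euclidean Hessian of $y^Tc_A$ at $x$, restricted to the tangent space and divided by $\sqrt{d(d-1)}$. Taking $x$ to be a coordinate vector in (1.1) shows that $c_A(x)$, $B$ and $G$ are independent. They are a standard normal vector, a Gaussian matrix and a GOE matrix, respectively.

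The zeros of the Gaussian field
$$F(x,z)=\big(J_A(x)^Tz,\ c_A(x)-z\big)$$
correspond to the stationary points of $\frac12\|c_A\|^2$ with $c_A\ne0$. At such a point, Euler's identity shows that the Hessian of $\frac12\|c_A\|^2$ is
$$H=dM,\qquad M=B^TB+\kappa\rho G-\rho^2I,\qquad\kappa=\sqrt{1-1/d}.\tag{3.1}$$
Taking a Schur complement gives $|\det DF|=|\det H|$. Conditionally on $F(x,z)=0$, we have $y^TB=0$, the component of $B$ orthogonal to $y$ is a $(k-1)\times n$ Gaussian matrix, and $G$ is an independent GOE matrix.

The density of $F(x,z)$ at zero is $(2\pi d\rho^2)^{-n/2}(2\pi)^{-k/2}e^{-\rho^2/2}$. Integration over $x$ and the direction $y$ leaves the measure
$$d^{-n/2}\,\omega_k\,\rho^{k-1-n}e^{-\rho^2/2}\,d\rho,\qquad\omega_k=\frac{\operatorname{vol}(\mathbb S)\,(2\pi)^{-n/2}}{2^{k/2-1}\Gamma(k/2)}=\frac{e^{O(\ln n)}}{\sqrt{n!\,k!}},\tag{3.2}$$
where the last estimate follows from Stirling's formula for $k\le2n$.

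**Lemma 3.1.** *Almost surely, the following hold for every objective $f$.*

*(i) Let second-order points of $\Psi_\mu$ have $x$ components converging to $\bar x$ as $\mu\to0^+$. Then either $\bar x$ is feasible and the multipliers are bounded, or $\bar x$ is a trap and $\mu\lambda\to-r(\bar x)\ne0$.*

*(ii) Every trap is the limit of the $x$ component of a trajectory of strict local minimizers.*

**Proof.** Three properties hold almost surely. By Sard's theorem, the gradients of the vanishing constraints are linearly independent at every point. By (R1), for each $A$, the stationary points of $\|c_A\|^2$ with $c_A\ne0$ are nondegenerate, and hence countable. By independence, no $c_i$ with $i\notin A$ vanishes at any of these points.

The function $\Psi_\mu$ has a positive definite Hessian with respect to $s$, and it is stationary in $s$ at $s_i=\frac12(c_i+\sqrt{c_i^2+4\mu^2})$. Eliminating $s$ therefore preserves second-order necessary and sufficient conditions. After multiplication by $\mu$, it gives
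$$v_\mu=\mu f+\tfrac12\|c_{\mathcal E}\|^2+\sum_{i\in\mathcal I}\psi_\mu(c_i),\qquad\psi_\mu'(c_i)=\tfrac12\Big(c_i-\sqrt{c_i^2+4\mu^2}\Big)=-\mu\lambda_i.$$
In (i), it follows that $\mu\lambda\to-r(\bar x)$ and $J(\bar x)^Tr(\bar x)=0$.

If $\bar x$ is feasible, the multipliers of inactive constraints tend to zero. The others are bounded, by $\nabla f=J^T\lambda$ and linear independence. If $\bar x$ is infeasible, take $A=\mathcal E\cup\{i\in\mathcal I:c_i(\bar x)<0\}$. The third property shows that $c_i(\bar x)\neq0$ for all $i\in\mathcal I$. Hence $\nabla v_\mu(x)$ is continuously differentiable near $(x,\mu)=(\bar x,0)$ and equals $\nabla v(x)$ at $\mu=0$. Passing to the limit gives $\nabla^2v(\bar x)\succeq0$, which proves (i).

At a trap, nondegeneracy gives $\nabla^2v\succ0$. The implicit function theorem applied to $\nabla v_\mu(x)=0$ gives (ii). ∎

### 3.2. An upper bound on the number of traps

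Let $N_A$ be the number of traps whose set of violated inequalities is $A\cap\mathcal I$.

**Lemma 3.2.** *Let $d\ge2$, $m\le2n$, $|A|=k$ and $\ell=n-k+1$. Then*
$$\mathbb EN_A\le2^{-m_{\mathcal I}}d^{n/2}e^{O(n^{3/4})}\cdot\begin{cases}(2n)^\ell P_\ell^{1-1/n},&k\le n,\\ \binom kn,&k>n.\end{cases}\tag{3.3}$$
*Consequently, for each $\varepsilon\in(0,\theta)$, uniformly in $m\le n$,*
$$\ln\mathbb EN\le\tfrac n2\ln d-m_{\mathcal I}\ln2-(\theta-\varepsilon)(n-m)^2+o(n).\tag{3.4}$$

**Proof.** The conditional distribution of $M$ does not depend on $y$. Hence the sign conditions on $z$ and on the constraints outside $A$ together contribute the factor $2^{-m_{\mathcal I}}$. By (R1) and (3.2),
$$\mathbb EN_A=2^{-m_{\mathcal I}}d^{n/2}\omega_k\int_0^\infty\rho^{k-1-n}e^{-\rho^2/2}\,\mathbb E[\det M;\ M\succeq0]\,d\rho,\tag{3.5}$$
where $B$ in (3.1) is now a $(k-1)\times n$ Gaussian matrix.

We need two estimates. First, for an $a\times b$ Gaussian matrix $W$ with $a\le\min\{b,n\}$, expansion in principal minors gives, for $\tau\ge0$,
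$$\mathbb E\det(WW^T+\tau I)=\sum_{j=0}^a\binom aj\frac{b!\,\tau^j}{(b-a+j)!}\le\frac{b!}{(b-a)!}\sum_{j\ge0}\frac{(n\tau)^j}{(j!)^2}\le\frac{b!\,e^{2\sqrt{n\tau}}}{(b-a)!}.\tag{3.6}$$
Second, Young's inequality gives $2\sqrt{2n\rho}\le\frac12n^{-1/4}\rho^2+Cn^{3/4}$. Hence, for integers $0\le h\le n$,
$$\int_0^\infty\rho^he^{-\rho^2/2+2\sqrt{2n\rho}}\,d\rho\le\sqrt{h!}\,e^{O(n^{3/4})}.\tag{3.7}$$

Work in an eigenbasis of $B^TB$, with eigenvalues $\sigma_j^2$. In this basis $G$ is still a GOE matrix independent of $B$. If $M\succeq0$, Hadamard's inequality gives
$$\det M\le\prod_{j=1}^n(\sigma_j^2+\rho|G_{jj}|).$$

Let $k\le n$. Then $K=\ker B$ has dimension $\ell$, and $M\succeq0$ implies $G_K\succeq0$. The remaining diagonal entries of $G$ are independent of $G_K$ and satisfy $\mathbb E|G_{jj}|\le2$. Applying Hölder's inequality with exponent $n$ to the product of the diagonal entries of $G_K$, we obtain
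$$\mathbb E[\det M;\ M\succeq0]\le\rho^\ell(2n)^{\ell/2}P_\ell^{1-1/n}\,\mathbb E\det(BB^T+2\rho I).$$
The powers of $\rho$ cancel in (3.5). Since $\omega_kn!/\ell!\le n^{\ell/2}e^{O(\ln n)}$, the first case of (3.3) follows from (3.6) and (3.7).

For $k>n$, put $h=k-1-n$. The expectation in (3.5) is at most
$$\mathbb E\det(B^TB+2\rho I)\le e^{2\sqrt{2n\rho}}(k-1)!/h!.$$
The second case follows from (3.7), because $\omega_k(k-1)!/\sqrt{h!}\le\binom kn^{1/2}e^{O(\ln n)}$.

If $m\le n$, there are at most $n^\ell$ sets $A$ of size $k$, and $\ell>n-m$. By (R2), for all $\ell_0\ge1$ and large $n$,
$$\sum_{\ell\ge\ell_0}(2n^2)^\ell P_\ell^{1-1/n}\le\exp\big(-(\theta-\varepsilon)\ell_0^2+O(\ln^2n)\big).\tag{3.8}$$
This proves (3.4). ∎

### 3.3. A matching family of traps

Assume now (1.2) with $\beta<\infty$. Let $A$ contain all $m$ constraints, and put $\ell=n-m+1=O(\sqrt n)$. Define
$$\mathcal D=\{(x,z):\ n^{-5}<\|z\|<2n^{-5},\ z_i<0\text{ for }i\in\mathcal I\}.$$
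For a large constant $L$, call a zero of $F$ in $\mathcal D$ *good* if it satisfies the following conditions.

1. $B$ has exactly $m-1$ nonzero singular values. They lie in $[1/n,3\sqrt n]$, and the product of their squares is at least $n!\,e^{-n^{3/4}}$.
2. $\|G\|\le L\sqrt n$ and $|\operatorname{tr}G|\le\sqrt n$.
3. $G_K\succeq I/n$, where $K=\ker B$.

Let $P_*$ be the probability of these conditions given $F(x,z)=0$. It does not depend on $(x,z)$. We count good zeros with a weight that cancels the determinant in (R1):
$$Z=\sum_{\text{good zeros}}\frac1{\det H},\qquad w_n=\frac{e^{2n^{3/4}}}{d^n\,n!}.$$

**Lemma 3.3.** *Let $d\ge2$, and let $L$ and then $n$ be sufficiently large. Every good zero gives a trap with $H\succeq n^{-7}I$ and $1/\det H\le w_n$. Moreover,*
$$P_*=e^{-\theta\beta^2n+o(n)},\qquad N\ge Z/w_n,\qquad\mathbb EZ/w_n=e^{n\Phi+o(n)}.\tag{3.9}$$
*In particular, $\mathbb EN=e^{n\Phi+o(n)}$.*

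**Proof.** For $a\in K$ and $b\perp K$, conditions 2 and 3 give
$$(a+b)^TG(a+b)\ge\frac{\|a\|^2}{n}-2L\sqrt n\|a\|\|b\|-L\sqrt n\|b\|^2\ge\frac{\|a\|^2}{2n}-3L^2n^2\|b\|^2.$$
Since $\rho<2n^{-5}$ and $\|Bb\|\ge\|b\|/n$, it follows that
$$M\succeq(1-C/n)B^TB+\frac{\rho}{4n}\Pi_K,$$
where $\Pi_K$ is the orthogonal projection onto $K$. This gives both bounds on $H$, since $(\rho/4n)^\ell=e^{-O(\sqrt n\ln n)}$. Near $x$ we have $v=\frac12\|c\|^2$, so $x$ is a trap. Hence $N\ge Z/w_n$.

Next we estimate $P_*$. The product in condition 1 is distributed as a product of independent variables $\chi_j^2$, $\ell<j\le n$. Its logarithm has mean $\ln(n!/\ell!)+O(\ln n)$ and variance $O(\ln n)$. Together with (R4), this shows that condition 1 holds with probability tending to one.

Given $B$, the matrix $G_K$ is a GOE matrix of order $\ell$, and $P_\ell\ge e^{-Cn}$ by (R2). Its trace has variance $2\ell$, so $\mathbb P(|\operatorname{tr}G_K|>Ln^{3/4})\le P_\ell/2$ for large $L$. Outside this event, translation by $I/n$ changes the GOE density by a factor $1+o(1)$. Thus, with probability at least $P_\ell/3$, condition 3 holds and $|\operatorname{tr}G_K|\le2Ln^{3/4}$.

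The trace of the complementary block is an independent centered normal variable with variance $2(m-1)$. It yields $|\operatorname{tr}G|\le\sqrt n$ with conditional probability at least $e^{-O(\sqrt n)}$. By (R4), discarding the event $\|G\|>L\sqrt n$ has a negligible effect when $L$ is large. Therefore $P_\ell e^{-O(\sqrt n)}\le P_*\le P_\ell$, and (R2) gives the formula for $P_*$.

Finally, (R1) and (3.2) give
$$\mathbb EZ=P_*2^{-m_{\mathcal I}}d^{-n/2}\omega_m\int_{n^{-5}}^{2n^{-5}}\rho^{-\ell}e^{-\rho^2/2}\,d\rho=\frac{P_*\,2^{-m_{\mathcal I}}d^{-n/2}}{n!}\,e^{o(n)}.$$
This proves (3.9). The last assertion follows from (3.9) and (3.4). ∎

## 4. Existence of traps with high probability

A large expectation could be caused by rare instances. To exclude this, we show that $\mathbb EZ^2=(1+o(1))(\mathbb EZ)^2$. In the lemmas of this section we assume (1.2), $d\ge5$ and $\Phi>0$. In particular, $\beta<\infty$.

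### 4.1. Correlation between two points

Take $(x,z),(x',z')\in\mathcal D$ with $x'\ne\pm x$. Primes mark quantities at the second point. We may ignore the null set where $y'=\pm y$. Put
$$q=x^Tx',\qquad p=y^Ty',\qquad t=|q|^{d-1}.$$
Let $\pi_1$, $\pi_1'$ and $\pi_2$ be the densities at zero of $F$, $F'$ and $(F,F')$. Let $P_{**}$ be the probability that both points are good, given $F=F'=0$. The quantity to be bounded is
$$R=\frac{\pi_2}{\pi_1\pi_1'}\cdot\frac{P_{**}}{P_*^2}.$$

Let $V=\{x,x'\}^\perp$, and let $u,u'$ be unit tangents at $x,x'$ to the great circle through these points. Choose orthonormal coordinates in $\mathbb R^m$ whose first two axes span $y$ and $y'$. The components of $c$ in these coordinates are again independent forms (1.1).

We split the standard normal vector $\xi=(c(x),B,G/\sqrt2)$ into two parts. The first is
$$\zeta=(B_0,G_V/\sqrt2),$$
where $B_0$ consists of the last $m-2$ rows of $B$, restricted to $V$. The second part, $\eta$, consists of the remaining $O(n)$ coordinates. These describe $c(x)$, $Bu$, $Gu$ and the first two rows of $B$ on $V$. Note that $F$ is an affine function of $\eta$.

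**Lemma 4.1.** *(i) The pairs $(B_0,B_0')$, $(G_V,G_V')$ and $(\eta,\eta')$ are independent. The cross-covariances of the first two pairs, after standardization, are $q^{d-1}I$ and $pq^{d-2}I$.*

*(ii) The cross-covariance $\Gamma$ of $\eta$ and $\eta'$ satisfies $\|\Gamma\|\le C|q|$ and $\|\Gamma\|_F^2\le C(q^2+nq^4)$.*

*(iii) We have*
$$\frac{\pi_2}{\pi_1\pi_1'}\le C(1-q^2)^{-C}(1-q^{2d})^{-m/2}(1-p^2t^2)^{-(n-1)/2}.$$

**Proof.** Use a common orthonormal basis of $V$ at both points, and differentiate the covariance $(x^Tx')^d$. Two Euclidean derivatives of one form, of orders $a$ and $b$, are uncorrelated unless they contain the same basis directions from $V$. If they contain $h$ such directions and are taken at $x$ and $x'$, their covariance is $O(|q|^{d-a-b+h})$. If all directions are in $V$, their correlation is exactly $q^{d-a}$. Since $G$ and $G'$ involve only the first two components of $c$, this proves (i).

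Each row and column of $\Gamma$ has a bounded number of nonzero entries. The entry linking $u^TGu$ and $u'^TG'u'$ is $O(|q|^{d-4})$, and all the others are $O(|q|^{d-3})$. As $d\ge5$, this proves (ii).

For (iii), bound $\pi_2$ by the maximum of the joint density. Since $\rho,\rho'\le1$, the ratio is at most $C\Delta^{-1/2}$, where $\Delta$ is the covariance determinant of $(c(x),c(x'),B^Ty,B'^Ty')$. The values contribute $(1-q^{2d})^m$ to $\Delta$, and the derivatives along $V$ contribute $(1-p^2t^2)^{n-1}$. The remaining factor is the covariance determinant of $(y^TBu,y'^TB'u')$ conditional on the values.

To bound this factor, consider the values and the derivatives along $u,u'$ of a single form at $x,x'$. Their $4\times4$ covariance matrix is nonsingular for $|q|<1$, by Hermite interpolation for binary forms of degree at least three. Its determinant is a trigonometric polynomial in the angle between the points. Its smallest eigenvalue is therefore at least $(1-q^2)^C/C$. This eigenvalue bound is preserved under independent copies, orthogonal projections and Schur complements, which proves (iii). ∎

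For nearly orthogonal points we need a precise bound on $R$, although goodness can be an exponentially rare event. The trace condition in the definition of goodness is used here.

**Lemma 4.2.** *For each $\varepsilon>0$ there are $\delta>0$ and $C_\varepsilon$ such that, for $|q|\le\delta$ and large $n$,*
$$R\le\exp\big(2\varepsilon+C_\varepsilon(q^2+n|q|^3)\big)+e^{-n}.$$

**Proof.** Let $h(\eta)$ and $h'(\eta')$ be the conditional probabilities of goodness given $\eta$ and $\eta'$. By Lemma 4.1(i) and (R3), the conditional probability that both points are good is at most $(hh')^{1/(1+|q|^3)}$. Distinguishing whether $hh'\ge e^{-Dn}$ gives, for any constant $D>0$,
$$(hh')^{1/(1+|q|^3)}\le e^{Dn|q|^3}hh'+e^{-Dn/2}.$$
For $|q|\le\frac12$, both $\pi_2/(\pi_1\pi_1')$ and $P_*^{-2}$ are at most $e^{Cn}$. We fix $D$ so large that the last term contributes at most $e^{-n}$ to $R$. Then
$$R\le e^{Dn|q|^3}\,\mathbb E_*\Lambda(\eta,\eta')+e^{-n}.\tag{4.1}$$
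Here $\Lambda$ is the joint Gaussian density of $(\eta,\eta')$ divided by the product of its marginals. Under $\mathbb E_*$, the vectors $\xi$ and $\xi'$ are independent, each conditioned on its own point being a good zero.

Take $\delta$ so small that $\|\Gamma\|\le\frac12$. In singular vector coordinates of $\Gamma$, the ratio $\Lambda$ is a product of factors
$$(1-\sigma^2)^{-1/2}\exp\frac{2\sigma ab-\sigma^2(a^2+b^2)}{2(1-\sigma^2)}.$$
Dropping the negative terms gives
$$\Lambda\le\exp\big(\|\Gamma\|_F^2+\eta^T\widetilde\Gamma\eta'\big),\qquad\widetilde\Gamma=\Gamma(I-\Gamma^T\Gamma)^{-1}.\tag{4.2}$$

The conditioned law of $\xi$ is invariant under $(B,G)\mapsto(BO,O^TGO)$ for $O\in SO(n)$. Fix a good $\xi$ and take $O$ uniform. The rotated vector has mean $(z,0,(\operatorname{tr}G)I/(\sqrt2n))$, whose norm is at most one by condition 2. By conditions 1 and 2, its inner product with a vector $a$ is $C\sqrt n\|a\|$-Lipschitz in $O$. Since $\eta$ is a projection of $\xi$, (R5) gives
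$$\mathbb E_*e^{a^T\eta}\le e^{\|a\|+C\|a\|^2}\le e^{\varepsilon+b_\varepsilon\|a\|^2},\qquad b_\varepsilon=C+\frac1{4\varepsilon}.$$
The same holds for $\eta'$. We apply this bound twice, using an independent standard normal vector $g$:
$$\begin{aligned}\mathbb E_*e^{\eta^T\widetilde\Gamma\eta'}&\le e^\varepsilon\,\mathbb E_*e^{b_\varepsilon\|\widetilde\Gamma\eta'\|^2}=e^\varepsilon\,\mathbb E_g\mathbb E_*e^{\sqrt{2b_\varepsilon}\,g^T\widetilde\Gamma\eta'}\\&\le e^{2\varepsilon}\,\mathbb E_ge^{2b_\varepsilon^2\|\widetilde\Gamma^Tg\|^2}=e^{2\varepsilon}\det(I-4b_\varepsilon^2\widetilde\Gamma\widetilde\Gamma^T)^{-1/2}.\end{aligned}$$
For sufficiently small $\delta$, the last expression is at most $\exp(2\varepsilon+C_\varepsilon\|\Gamma\|_F^2)$. The result follows from (4.1), (4.2) and Lemma 4.1(ii). ∎

For other pairs, bounds on the exponential scale suffice. The point is that the null spaces of two correlated Jacobians are almost orthogonal, apart from a small fraction of their dimensions.

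**Lemma 4.3.** *Uniformly over all pairs, $P_{**}\le P_*e^{o(n)}$. For each $\delta'>0$, uniformly over pairs with $|q|\le1-\delta'$, we have $P_{**}\le P_*^2e^{o(n)}$.*

**Proof.** If $\beta=0$, then $P_*=e^{-o(n)}$ and there is nothing to prove. Let $\beta>0$. By Lemma 4.1(i), the pair $(G_V,G_V')$ is independent of $B$, $B'$ and the conditioning. Goodness requires $G_V$ to be positive definite on $K\cap V$, which has dimension at least $\ell-1$. Thus $P_{**}\le P_{\ell-1}$, which gives the first assertion.

Now let $|q|\le1-\delta'$, fix $\varepsilon\in(0,1)$, and put $j=\lceil n^{3/5}\rceil$. The spaces $K_0=\ker B_0$ and $K_0'=\ker B_0'$ have dimension $\ell$ and contain $K\cap V$ and $K'\cap V$. In a basis adapted to $V=K_0\oplus K_0^\perp$, Lemma 4.1(i) gives
$$B_0'=\begin{pmatrix}\sqrt{1-t^2}\,W&T\end{pmatrix},$$
where $T$ is square and $W$ is an $(m-2)\times\ell$ Gaussian matrix independent of $(B_0,T)$.

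Complete $B_0'$ to a square Gaussian matrix and apply (R4). Except with probability $Ce^{-j^2/C}$, the matrix $B_0'$ has norm at most $Cn^{1/10}$ on a subspace of dimension $j+\ell$. Intersecting with $K_0^\perp$ shows that the $j$ smallest singular values of $T$ are then at most $Cn^{1/10}$. Let the rows of $U$ be the left singular vectors for the $j$ smallest singular values. Every $(a,b)\in K_0'$ satisfies
$$\sqrt{1-t^2}\,\|UWa\|=\|UTb\|\le Cn^{1/10}\|b\|.\tag{4.3}$$

The matrix $UW$ is Gaussian of size $j\times\ell$. Suppose that more than $\varepsilon\ell$ of its singular values are below $\frac12\sqrt j$. Then it has Frobenius distance at least $\frac14\sqrt{\varepsilon\ell j}$ from every matrix whose singular values all exceed $\frac34\sqrt j$. By (R4) and (R5), this has probability at most $e^{-\varepsilon\ell j/32}$. Both exceptional probabilities are negligible, since $j^2/n\to\infty$ and $\ell j/n\to\infty$.

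Outside these events, $\|UWa\|\ge\frac12\sqrt j\|a\|$ on a subspace of codimension at most $\varepsilon\ell$ in $K_0$. By (4.3), there is a subspace $K_1'\subseteq K_0'$ of codimension at most $\varepsilon\ell$ on which $\|a\|\le Cn^{-1/5}\|b\|$. Thus the projection of $K_1'$ onto $K_0$ has norm $o(1)$.

The restrictions of $G_V$ to $K\cap V$ and of $G_V'$ to $K'\cap K_1'$ are therefore GOE matrices whose cross-covariance has norm $o(1)$. Their orders are at least $\ell-1$ and $(1-\varepsilon)\ell-1$. By (R2) and (R3),
$$P_{**}\le\exp\big(-\theta\beta^2n\,(1+(1-\varepsilon)^2)+o(n)\big).$$
Since $\varepsilon$ is arbitrary, the second assertion follows. ∎

### 4.2. The threshold

**Lemma 4.4.** *$Z/\mathbb EZ\to1$ in probability.*

**Proof.** Let $\Omega$ be the event that all $|g_{i\alpha}|\le n$. For large $n$, its complement has probability at most $e^{-n^2/3}$. On $\Omega$, the third derivatives of $\|c\|^2$ along great circles are at most $n^C$. A good point $x$ has $H\succeq n^{-7}I$, and $\|c\|^2$ is even. Hence there is a constant $C_0$ such that, on $\Omega$, every good point $x'\ne\pm x$ satisfies $1-q^2\ge n^{-C_0}$.

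Let $Z_2$ be the part of the double sum $Z^2$ that comes from pairs with $1-q^2\ge n^{-C_0}$. On $\Omega$ we have $Z^2\le Z_2+2w_nZ$. Bézout's theorem, applied to the Lagrange equations for $\|c\|^2$ on $\mathbb S$, always gives $Z\le(2d)^{n+2}w_n$. Since $\Phi>0$, (3.9) shows that $w_n=o(\mathbb EZ)$. Therefore
$$\mathbb EZ^2\le\mathbb EZ_2+o\big((\mathbb EZ)^2\big).$$

Applying (R1) to $(F,F')$ gives
$$\frac{\mathbb EZ_2}{(\mathbb EZ)^2}=\big\langle R\,\mathbf 1\{1-q^2\ge n^{-C_0}\}\big\rangle,\tag{4.4}$$
where the brackets denote the average over two independent points of $\mathcal D$ with density proportional to $\pi_1$. In this average, $q$ has density at most $C\sqrt n(1-q^2)^{(n-2)/2}$. Independently of $q$, the directions $y,y'$ are uniform on the part of the unit sphere with the prescribed signs.

Fix $\varepsilon>0$, and take $\delta$ from Lemma 4.2 so small that $C_\varepsilon\delta\le1/8$. Substitute $q=\tau/\sqrt n$. Then $C_\varepsilon n|q|^3$ is at most $\tau^2/8$ for $|q|\le\delta$, and it tends to zero for fixed $\tau$. By dominated convergence, the region $|q|\le\delta$ contributes at most $e^{2\varepsilon}+o(1)$ to (4.4).

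For the remaining pairs, we first average over $y$ and $y'$:
$$\big\langle(1-p^2t^2)^{-(n-1)/2}\big\rangle\le\min\big\{(1-t^2)^{-n/2},\ 2^{m_{\mathcal I}}e^{o(n)}\big\}.\tag{4.5}$$
The first bound uses $|p|\le1$. For the second, drop the sign conditions on $y$, at the cost of a factor $2^{m_{\mathcal I}}$. Then $p$ has density at most $C\sqrt m(1-p^2)^{(m-3)/2}$, and
$$(1-p^2)^{(m-3)/2}(1-p^2t^2)^{-(n-1)/2}\le(1-t^2)^{-(\ell+1)/2}\le n^{C_0(\ell+1)/2}=e^{o(n)}.$$

Put
$$Q=\frac{1-q^{2d}}{1-q^2}=1+q^2+\dots+q^{2d-2}.$$
By Lemma 4.1(iii) and (4.5), the integrand of (4.4) with respect to $q$ is at most
$$e^{o(n)}\,\max\{Q(1-t^2),\ Q/4^\gamma\}^{-n/2}\,\sup_{z,z'}\frac{P_{**}}{P_*^2}.\tag{4.6}$$

By the first part of Lemma 4.3, this is at most
$$\exp\big(n(-\tfrac12\ln Q+\gamma\ln2+\theta\beta^2)+o(n)\big).$$
The coefficient of $n$ tends to $-\Phi<0$ as $|q|\to1$. Hence the region $|q|\ge1-\delta'$ contributes $o(1)$ for some $\delta'>0$.

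For $\delta\le|q|\le1-\delta'$, the last factor of (4.6) is $e^{o(n)}$ by the second part of Lemma 4.3. The maximum in (4.6) exceeds one. Indeed, if $Q(1-t^2)\le1$, then
$$Qt^2\ge Q-1=q^2+\dots+q^{2d-2}>(d-1)t^2,$$
so $Q>d-1\ge4\ge4^\gamma$. By compactness, this region also contributes $o(1)$.

Since $\varepsilon$ is arbitrary, $\mathbb EZ^2\le(1+o(1))(\mathbb EZ)^2$. Chebyshev's inequality completes the proof. ∎

**Theorem 4.1.** *Let the constraints of $(P)$ be given by (1.1) with fixed $d\ge2$. Assume (1.2), and let $\Phi$ be given by (1.3).*

*(a) If $\Phi<0$, the following holds except with probability exponentially small in $n$. The problem is feasible. For every objective, every sequence of second-order points of $\Psi_\mu$ with $\mu\to0^+$ has bounded multipliers and only feasible limit points.*

*(b) If $\Phi>0$ and $d\ge5$, the problem is feasible with probability tending to one, and*
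$$\frac1n\ln N\to\Phi\quad\text{in probability}.$$
*Almost surely, for every objective, each of the $N$ traps $\bar x$ is the limit of a trajectory of strict local minimizers of $\Psi_\mu$. Along this trajectory, $\mu\lambda(\mu)$ converges to the nonzero vector $-r(\bar x)$, which lies in the null space of $J(\bar x)^T$.*

**Proof.** If $\Phi<0$, then (3.4) and Markov's inequality show that $N=0$ except with exponentially small probability. Lemma 3.1(i) and compactness of $\mathbb S$ give the assertion about sequences. Applying it to global minimizers of $\Psi_\mu$ proves feasibility.

In (b), feasibility follows from (R6), since $m\le n$. Lemma 4.4 and (3.9) give $N\ge e^{n\Phi-o(n)}$ with probability tending to one. The matching upper bound follows from (3.4) and Markov's inequality. The assertions about trajectories follow from Lemma 3.1. ∎

## 5. Specialization to inequalities and to equations

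### 5.1. Inequality constraints

The problems studied in [SF02] have inequality constraints only. For $d\ge4$, let
$$\beta_d=\sqrt{2\ln(d/4)/\ln3}.$$
For example, $\beta_4=0$ and $\beta_5\approx0.637$.

**Corollary 5.1.** *Let $\mathcal E=\emptyset$, let the constraints be given by (1.1), and fix $\varepsilon>0$.*

*(a) The conclusion of Theorem 4.1(a) holds in each of the following cases:*

- *$d=2$ and $m\le1.1n$;*
- *$d=3$ and $m\le1.03n$;*
- *$d\ge4$ and $m\le n-(\beta_d+\varepsilon)\sqrt n$.*

*(b) If $d\ge5$ and $n-(\beta_d-\varepsilon)\sqrt n\le m\le n$, then, with probability tending to one, the problem is feasible and exponentially many trajectories converge to infeasible points.*

**Proof.** For $m\le n$ and any small $\varepsilon'>0$, (3.4) reads
$$\ln\mathbb EN\le\tfrac n2\ln(d/4)+(n-m)\ln2-(\theta-\varepsilon')(n-m)^2+o(n).$$
The first term is negative for $d\le3$ and equals $\theta\beta_d^2n$ for $d\ge4$. This proves (a) when $m\le n$.

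For $n<m\le2n$, we sum (3.3) over $A$. For $k\le n$, use $\binom mk\le\binom mn n^{n-k}$ and (3.8). For $k>n$, use $\sum_k\binom mk\binom kn=2^{m-n}\binom mn$. The result is
$$\mathbb EN\le(d/4)^{n/2}\binom mn e^{o(n)}.$$
If $m\le\alpha n$, then $n^{-1}\ln\binom mn\le\alpha\ln\alpha-(\alpha-1)\ln(\alpha-1)$. For $\alpha=1.1$, this is less than $0.336<\frac12\ln2$. For $\alpha=1.03$, it is less than $0.136<\frac12\ln(4/3)$. This completes (a).

Part (b) follows from Theorem 4.1(b) with $\gamma=1$, applied to subsequences along which $(n-m)/\sqrt n$ converges. ∎

### 5.2. Equality constraints

When $\mathcal I=\emptyset$, the traps are almost surely the local minimizers of $\|c\|^2$ that do not solve $c(x)=0$. The case $\gamma=0$ therefore gives a threshold for nonlinear least squares.

**Corollary 5.2.** *Let $c$ be given by (1.1), let $\bar\beta_d=\sqrt{2\ln d/\ln3}$, and fix $\varepsilon>0$. The following hold with probability tending to one.*

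*(a) If $d\ge2$ and $m\le n-(\bar\beta_d+\varepsilon)\sqrt n$, every second-order point of $\|c\|^2$ on $\mathbb S$ solves $c(x)=0$.*

*(b) If $d\ge5$ and $n-(\bar\beta_d-\varepsilon)\sqrt n\le m\le n$, the system has solutions, but $\|c\|^2$ has exponentially many strict local minimizers that are not solutions.*

**Proof.** Since $\theta\bar\beta_d^2=\frac12\ln d$, part (a) follows from (3.4). Part (b) follows from Theorem 4.1(b), applied to subsequences. ∎

## 6. Summary and discussion

In the model (1.1), penalty-barrier multipliers almost surely diverge exactly when the limit point is infeasible. For $m\le n$ and $d\ge5$, the existence of such limits is decided by the sign of $\Phi$, apart from the boundary case $\Phi=0$. A surplus of variables over constraints of order $\sqrt n$ removes all of them, for all objectives at once. The threshold comes from curvature: the direction in which the multipliers diverge must also make the weighted constraint Hessian definite on the null space of the Jacobian.

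The theorem concerns the existence of trajectories with infeasible limits. Above the threshold, it does not give the probability that a method follows one from a given starting point. The traps constructed here are shallow, with violation of order $n^{-5}$. The model is also dense and centered, and sparsity or nonzero right-hand sides may change the threshold.

For $d\le4$, we have determined the expected number of traps on the exponential scale when $n-m=O(\sqrt n)$ is nonnegative, but have not proved that traps exist with high probability. We do not claim that the constants $1.1$ and $1.03$ are sharp. Finding the exact threshold for quadratic inequalities remains open.
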